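# CASCADE: Resource-Efficient Coverage of Federated Learners from Exact Availability Calendars

Claude

*Autonomous unpublished manuscript*

## Abstract

REFL uses short availability forecasts to bring more distinct learners into federated training. We ask what such forecasts are worth in the worst case. An online selector may choose $\kappa N$ participants per round, for an integer $\kappa$, and is compared with a clairvoyant one that may choose $N$. Its *loss* is the fraction by which its number of distinct learners falls short.

With forecasts over any fixed window, the optimal loss is about $1/(2\kappa)$, exactly as with no forecasts. If each learner reports its exact calendar at first check-in, a deterministic selector has loss $2/(\kappa+2)!$, which is optimal among deterministic selectors when $N=1$. Randomization gives competitive ratio $e/(e+1)$ at $\kappa=1$, beating the known deterministic optimum $2/3$. When $N/\ln^3\kappa\to\infty$, the optimal randomized loss is $\rho(\kappa)e^{o(\kappa)}$, where $\rho$ is the Dickman function.

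## 1 Introduction

Federated learning (FL) trains a model on devices that come and go. When their data differ, a device that is never selected may hold data that the model never sees. REFL [1] therefore asks each learner how likely it is to be available in the next round, and selects the least available ones. Its authors attribute part of the resulting gain in accuracy to a larger number of unique participants.

This design raises a question that its experiments cannot settle. *How much must learners reveal about their future, and how many participants must the server pay for, to reach nearly everyone whom a clairvoyant server would reach?*

We show that a longer forecast window does not change the worst case, while a complete calendar changes it drastically. This holds even though the server knows nothing about learners that have not yet checked in. To lose at most 1% of the clairvoyant coverage, a window-based selector needs 50 times the clairvoyant budget. With exact calendars, three times suffices.

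Our contributions are as follows. All but the first assume exact calendars.

1. We show that fixed-window forecasts leave the optimal loss at $1-\kappa(1-e^{-1/\kappa})$, by adapting a classical instance (§3).
2. We introduce CASCADE, a deterministic selector with loss $2/(\kappa+2)!$ for every $N$. This value is exactly optimal for deterministic selectors at $N=1$ (Theorems 1 and 3). To our knowledge, only the case $\kappa=1$ was known [2].
3. We show that random ranks give ratio $e/(e+1)>0.731$ at $\kappa=1$, and that no selector exceeds $0.795$ (Theorems 1 and 4).
4. We determine the optimal randomized loss as $\kappa\to\infty$ with $N/\ln^3\kappa\to\infty$ (Theorems 2 and 4). It is
$$\exp\big(-\kappa(\ln\kappa+\ln\ln\kappa-1+o(1))\big).$$

## 2 Background

### 2.1 Participant Selection as Coverage

Training proceeds in rounds $t=1,2,\dots$, with finitely many learners. Learner $i$ has a finite nonempty *calendar* $A_i$ of rounds in which it is available. It first checks in at round $\min A_i$, and simultaneous check-ins are processed in a fixed order. A learner is *covered* if it is selected in some round of its calendar.

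Let OPT be the largest number of learners that can be covered with $N$ seats per round. An online selector has $\kappa N$ seats per round, where $\kappa\ge1$ is an integer, and it covers ALG learners. It has *loss at most $\delta$* if
$$\mathbb E[\mathrm{ALG}]\ge(1-\delta)\,\mathrm{OPT}$$
on every instance. Instances are fixed before the selector's coins are tossed. We compare two kinds of forecast.

- **Window $H$.** In round $t$ the selector knows $A_i\cap[1,t+H]$ for every learner.
- **Calendars.** The selector learns $A_i$ in round $\min A_i$, and knows nothing about $i$ before then.

For upper bounds it suffices to treat $N=1$. Split each round into $N$ consecutive sub-rounds with the same availability. This preserves OPT, and the selector can simulate all the sub-rounds at the start of the round.

### 2.2 Existing Selectors

With perfect predictions, REFL's rule is a window-1 selector. Without forecasts, our problem is online bipartite matching with rounds as the arriving side. There the Ranking algorithm has the optimal ratio $1-1/e$ at $\kappa=1$ [3].

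With calendars and $\kappa=N=1$, our problem is Riedel's *online request server matching*. Its optimal deterministic ratio is $2/3$ [2], and we know of no better randomized guarantee in earlier work.

## 3 The Case for Calendars

For an integer $f\ge1$, define
$$\epsilon_f=1-f(1-e^{-1/f}),\qquad\text{so that}\qquad \tfrac1{3f}\le\epsilon_f\le\tfrac1{2f}.$$

**Proposition 1.** *For all $H$, $N$ and $\kappa$, every window-$H$ selector has loss at least $\epsilon_\kappa$. A selector without forecasts attains this loss.*

*Proof.* We stretch the triangular instance of [3]. Take $g$ groups of $WN$ learners, in uniformly random order. The group in position $j$ is available in rounds $1,\dots,jW$, so $\mathrm{OPT}=gWN$.

Call rounds $(k-1)W+1,\dots,kW$ phase $k$. Except in its last $H$ rounds, the selector knows nothing about the order of the $g-k+1$ remaining groups. In each such round, the group in position $j\ge k$ therefore gets at most $\kappa N/(g-k+1)$ seats in expectation. Hence
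$$\frac{\mathbb E[\mathrm{ALG}]}{\mathrm{OPT}}\le\frac{\kappa H}{W}+\frac1g\sum_{j=1}^g\min\Big\{1,\sum_{k\le j}\frac{\kappa}{g-k+1}\Big\}.$$
As $W,g\to\infty$, the right side tends to $\int_0^1\min\{1,-\kappa\ln(1-x)\}\,dx=1-\epsilon_\kappa$.

Ranking with $\kappa$ seats attains the bound. See the remark after Lemma 3. ∎

**Opportunity.** Calendars tell the server which future rounds are about to become indispensable. It can reserve those rounds and spend every other seat freely.

## 4 CASCADE Design

Throughout this section the selector receives calendars. Except for the final rounding step, we take $N=1$ by §2.1. The design has two components:

1. **Ledgers**, which promise a seat at check-in but postpone the choice of round.
2. **Seat sharing** among a stack of ledgers, each of which takes the learners refused by the previous one.

**Overview by example.** Let $\kappa=2$, and let learners with calendars $\{1,2\}$, $\{1,3\}$ and $\{1,4\}$ check in. The first ledger accepts all three and spends both seats of round 1 on the first two. The third now depends on round 4, so one seat of that round is reserved. A later learner with calendar $\{4\}$ is refused by the first ledger and obtains the other seat from the second.

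### 4.1 Ledgers

A ledger is a pair $\mathcal L=(L,R)$, where $L$ is a set of *waiting* learners and $R$ is a set of unplayed *open* rounds. Initially $L$ is empty and every round is open.

Write $A(Y)=\bigcup_{i\in Y}A_i$, and call $Y\subseteq L$ *tight* if $|A(Y)\cap R|=|Y|$. There are three operations.

- **Offer $i$**, at its first check-in. If $A_i\cap R=\emptyset$, *refuse* $i$. Otherwise *accept* it, add it to $L$, and call Lock.
- **Play round $t$.** If $t$ is locked, select the learner booked into it. If $t$ is open, select a set $S\subseteq L$ of learners available at $t$, chosen by the caller. Remove $S$ from $L$ and $t$ from $R$, and call Lock.
- **Lock.** Let $X$ be the largest tight set. *Book* its members into distinct rounds of $A(X)\cap R$ in which they are available. Remove $X$ from $L$, and remove these rounds from $R$. They are now *locked*.

**Lemma 1.** *The operations are well defined, and every accepted learner is selected exactly once. When a learner is refused or booked, all unplayed rounds of its calendar are locked.*

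*Proof.* We maintain the invariant $|A(Y)\cap R|>|Y|$ for all nonempty $Y\subseteq L$.

Accepting a learner or playing a round leaves Hall's condition $|A(Y)\cap R|\ge|Y|$ intact. Under this condition, submodularity shows that a union of tight sets is tight. So the largest tight set $X$ exists, and Hall's theorem supplies the booking. If a remaining set $Y$ violated the invariant after Lock, then $X\cup Y$ would have been a larger tight set.

A waiting learner always has an open round, and calendars are finite, so nobody waits forever. The last claim is immediate from the operations. ∎

Write $(L,R)\preceq(L',R')$ if $R'\subseteq R$ and every $k\in L$ with $A_k\cap R'\ne\emptyset$ belongs to $L'$. Informally, the second ledger is more congested.

**Lemma 2.** *The relation $\mathcal L\preceq\mathcal L'$ is preserved when:*

1. *a learner is offered to $\mathcal L'$, and possibly also to $\mathcal L$;*
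2. *both ledgers play round $t$, provided that $S'\cap L\subseteq S$ whenever $t$ is open in both.*

*Proof.* In both cases the relation holds by definition just before Lock. It remains to check Lock, which we may apply to both ledgers because it does nothing to an unchanged one.

Let $X$ be the largest tight set of $\mathcal L$. Put $Z=A(X)\cap R$ and $Y=\{k\in X:A_k\cap R'\ne\emptyset\}$. Then $Y\subseteq L'$ and $A(Y)\cap R'=Z\cap R'$.

The open rounds of $X\setminus Y$ in $\mathcal L$ lie in $Z\setminus R'$, so Hall's condition gives $|X\setminus Y|\le|Z\setminus R'|$. Since $|X|=|Z|$, we obtain $|Y|\ge|Z\cap R'|$. Thus $Y$ is tight in $\mathcal L'$, and $\mathcal L'$ locks all of $Z\cap R'$. This preserves $R'\subseteq R$.

Finally, a learner booked by $\mathcal L'$ has no round in the new $R'$, so the second requirement is also preserved. ∎

### 4.2 Sharing Seats Among Ledgers

The selector $\mathrm{CASCADE}_0$ selects nobody. For $f\ge1$, the selector $\mathrm{CASCADE}_f$ keeps one ledger and gives every learner a rank. It works as follows.

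1. Offer each new learner to the ledger. Pass refused learners to a copy of $\mathrm{CASCADE}_{f-1}$.
2. In an open round, select the $f$ available waiting learners of smallest rank, or all of them if there are fewer.
3. In a locked round, select the booked learner.

By Lemma 1, no refused learner is available in an open round, so the inner copy is idle then. In a locked round it uses at most $f-1$ seats. Hence $f$ seats suffice.

The deterministic version ranks learners by arrival. The randomized version draws independent uniform ranks in $[0,1]$, separately for each ledger.

**Theorem 1.** *With calendars, for every $N$, deterministic $\mathrm{CASCADE}_\kappa$ has loss at most $2/(\kappa+2)!$. The randomized version has loss at most*
$$\prod_{f=1}^{\kappa}\frac{\epsilon_f}{1+\epsilon_f},$$
*which equals $1/(e+1)$ at $\kappa=1$.*

**Overview of analysis.** We bound the shortfall of one ledger by the pricing form of the randomized primal–dual method [4, 5]. We then show that these shortfalls multiply.

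**Lemma 3.** *Let $a$ be the number of learners accepted by the outer ledger of $\mathrm{CASCADE}_f$. Then $\mathrm{OPT}\le(1+\epsilon)\mathbb E[a]$, with $\epsilon=1/(f+1)$ for deterministic ranks and $\epsilon=\epsilon_f$ for random ranks.*

*Proof.* Give each accepted learner one unit of money. A booked learner pays it all to its round. A learner of rank $y$ that is selected in an open round pays $q(y)\in[0,1]$ to that round and keeps the rest. Let $u_i$ be the amount that learner $i$ keeps, and $p_t$ the amount that round $t$ receives. Then $\sum_i u_i+\sum_t p_t=a$.

We claim that for every $i$ and every $t\in A_i$,
$$\mathbb E\big[u_i+p_t+\epsilon\,\mathbf 1\{i\text{ is accepted}\}\big]\ge1.\tag{1}$$
Summing (1) over the pairs $(i,t)$ of an optimal schedule proves the lemma. If $i$ is refused, then $t$ is locked and $p_t=1$. So consider an accepted $i$.

*Deterministic ranks.* Take $q\equiv1/(f+1)$. Either $t$ is locked, or $i$ is selected in an open round, or $f$ other learners are selected at $t$. In each case $u_i+p_t\ge f/(f+1)=1-\epsilon$.

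*Random ranks.* Take $q(y)=1-e^{(y-1)/f}$. This function is decreasing, vanishes at 1, and satisfies
$$fq(\theta)+\int_0^\theta(1-q(y))\,dy=1-\epsilon_f\qquad(0\le\theta\le1).\tag{2}$$
Fix all ranks except the rank $y$ of $i$. Whether $i$ is accepted does not depend on $y$.

Let $B$ be the set of $y$ for which $i$ is not selected in any open round up to and including $t$. For $y\notin B$ we have $u_i=1-q(y)$. For all $y\in B$, the runs coincide through round $t$.

If $B$ is empty, or if $t$ is locked in this common run, then $u_i+p_t\ge1-q(y)$ for every $y$. Equation (2) with $\theta=1$ then gives (1).

Otherwise, in the common run $i$ is still waiting at $t$, and $f$ other learners are selected there. Let $\theta$ be the largest of their ranks, so that $B\subseteq[\theta,1]$. While $i$ waits, it lies in no tight set and is never selected. Deleting $i$ from the instance therefore leaves $t$ open, with the same $f$ learners selected.

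By Lemma 2, the ledger of the run without $i$ is always $\preceq$ the ledger of the run with $i$, whatever the value of $y$. The proviso in that lemma holds because a learner among the best $f$ of a set is among the best $f$ of any subset containing it.

Thus, for every $y$, either $t$ is locked or those $f$ learners are still waiting at $t$. In both cases $p_t\ge fq(\theta)$, since $fq(\theta)\le1$ by (2). Also $u_i=1-q(y)$ for $y<\theta$. Integrating over $y$ and applying (2) gives (1). ∎

*Remark.* If nobody is ever refused or booked, the selector is plain Ranking with $f$ seats. Adding a learner then only enlarges the waiting set. The same argument gives $\mathbb E[u_i+p_t]\ge1-\epsilon_f$ for all $t\in A_i$, which completes Proposition 1.

*Proof of Theorem 1.* Suppose $\mathrm{CASCADE}_{f-1}$ has loss at most $\delta_{f-1}\le1$, starting from $\delta_0=1$. The refused learners form an instance that is independent of the inner ranks and has optimum at least $\mathrm{OPT}-a$. Therefore
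$$\mathbb E[\mathrm{ALG}]\ge\mathbb E[a]+(1-\delta_{f-1})(\mathrm{OPT}-\mathbb E[a]).$$
By Lemma 3, the loss is at most $\delta_{f-1}\,\epsilon/(1+\epsilon)$. For deterministic ranks this factor is $1/(f+2)$, and $\prod_{f=1}^\kappa 1/(f+2)=2/(\kappa+2)!$. ∎

**Significance of results.** With one private seat per ledger, the deterministic argument would give only $3^{-\kappa}$. The factorial arises because a ledger can use the seats of all later ledgers in exactly the rounds where it has a choice.

### 4.3 A Continuum of Ledgers

The Dickman function $\rho$ equals 1 on $[0,1]$ and satisfies
$$v\rho(v)=\int_{(v-1)^+}^{v}\rho(s)\,ds\qquad(v\ge0).\tag{3}$$
It is positive and continuous. De Bruijn's estimate (see [6]) states that
$$\ln\rho(v)=-v(\ln v+\ln\ln v-1+o(1))\qquad(v\to\infty).\tag{4}$$

**Theorem 2.** *With calendars, for every $N$ and every real $c$ with $1\le c<\kappa$, some randomized selector has loss at most*
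$$c\rho(c)+\exp\big(-(\kappa-c)^2N/(2\kappa)\big).$$
*In particular, loss $\rho(\kappa)e^{o(\kappa)}$ is achievable as $\kappa\to\infty$ with $N/\ln^3\kappa\to\infty$.*

**Overview of analysis.** We build a fractional selector with capacity $c$ per round. Its refusals obey an inequality that is adjoint to (3), so $\rho$ is the right weight with which to integrate it. We then round.

**The fractional selector.** Keep a ledger $\mathcal L_y$ for each *height* $y\in[0,c)$. Selecting a learner at a set of heights of measure $x$ gives it an $x$ fraction of a seat.

We maintain $\mathcal L_y\preceq\mathcal L_{y'}$ whenever $y'<y$. The ledgers will be constant on finitely many half-open intervals of heights. Each unplayed round $t$ is therefore locked exactly on an interval $[0,\ell_t)$.

- **Check-in of $i$.** Let $b_i=\min_{t\in A_i}\ell_t$, and offer $i$ at all heights $y<b_i+1$. It is refused below $b_i$ and accepted on $[b_i,b_i+1)\cap[0,c)$. Its accepted mass is $a_i=\min\{1,c-b_i\}$.
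- **Round $t$.** The heights below $\ell_t$ select their booked learners, using capacity $\ell_t$. For $y\ge\ell_t$, let $n_t(y)$ be the number of available waiting learners at height $y$. Let $w_t$ be the least $w\in[\ell_t,c]$ with $\int_w^c n_t(y)\,dy\le c-\ell_t$. Heights $y\ge w_t$ select all their available waiting learners, and heights in $[\ell_t,w_t)$ select none.

Both steps preserve the ordering by Lemma 2. Each round uses capacity at most $c$. By Lemma 1, learner $i$ receives total mass $a_i$.

**Lemma 4.** $\sum_i a_i\ge(1-c\rho(c))\,\mathrm{OPT}$.

*Proof.* Fix an optimal schedule. Let $O$ be its set of learners and $t(i)$ the round of $i\in O$. From now on, $\ell_t$ denotes its value when $t$ is played. For each height $y$, define:

- $r(y)$, the number of learners in $O$ that are refused at $y$;
- $j(y)$, the number of learners outside $O$ that are accepted at $y$;
- $o(y)$, the number of rounds with $\ell_t\le y<w_t$;
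- $M(y)$, the total mass accepted at heights $y$ and above.

Suppose that $\mathcal L_y$ locks $z$ rounds in total, and hence books $z$ learners. At least $r(y)+z-j(y)$ members of $O$ are then refused or booked at $y$. Their rounds $t(i)$ are distinct.

Each of these rounds is locked at $y$ unless $i$ was waiting there and was not selected. In that case the round is counted by $o(y)$. So $r(y)+z-j(y)\le z+o(y)$.

A round counted by $o(y)$ has $w_t>\ell_t$. It therefore selects mass exactly $c-\ell_t\ge c-y$ at heights above $y$, which gives $(c-y)\,o(y)\le M(y)$. Combining the two bounds,
$$(c-y)\,r(y)\le(c-y)\,j(y)+M(y).\tag{5}$$

Multiply (5) by $\rho(c-y)$ and integrate over $y$. We collect the contribution of each learner, using the notation
$$v=c-y,\qquad x_i=c-b_i,\qquad G(v)=\int_v^c\rho(s)\,ds,\qquad I=G(0)\ge1.$$
Learner $i$ is refused for $v>x_i$ and accepted for $(x_i-1)^+<v\le x_i$. Mass accepted at $v$ enters the integral of the $M$ term with weight $G(v)$. By (3),
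$$v\rho(v)+G(v)=G((v-1)^+)\le I.\tag{6}$$
So a learner outside $O$ contributes at most $Ia_i$ to the right side.

A learner in $O$ contributes $F(x_i)$ to the left side minus the right side, where
$$F(x)=\int_x^c v\rho(v)\,dv-\int_{(x-1)^+}^xG(v)\,dv.$$
By (6), $F'(x)=0$ for $x>1$ and $F'(x)=-I$ for $x<1$. Moreover, $F(c)\ge-G(c-1)=-c\rho(c)$. Since $(1-x_i)^+=1-a_i$, it follows that $F(x_i)\ge I(1-a_i)-c\rho(c)$.

The integrated inequality now gives
$$I\sum_{i\in O}(1-a_i)-c\rho(c)\,|O|\le I\sum_{i\notin O}a_i.$$
Dividing by $I\ge1$ proves the lemma. ∎

*Proof of Theorem 2.* Run the fractional selector on the sub-rounds. Let $x_{it}$ be the mass that learner $i$ receives in original round $t$. These numbers are deterministic and satisfy $\sum_tx_{it}=a_i\le1$ and $\sum_ix_{it}\le cN$.

Each learner draws an independent uniform threshold in $[0,1]$. It is invited in the round in which its cumulative mass first exceeds that threshold. If a round has more than $\kappa N$ invitations, the excess is dropped.

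In round $t$, the invitation indicators $X_i$ are independent with means $x_{it}$. Writing $S=\sum_iX_i$, the number dropped is at most $\sum_iX_i\mathbf 1\{S-X_i\ge\kappa N\}$. Bernstein's inequality gives
$$\Pr[S-X_i\ge\kappa N]\le\exp\Big(-\frac{(\kappa-c)^2N^2}{2(cN+(\kappa-c)N/3)}\Big)\le\exp\Big(-\frac{(\kappa-c)^2N}{2\kappa}\Big)=:\beta.$$
Hence $\mathbb E[\mathrm{ALG}]\ge(1-\beta)\sum_ia_i$, and Lemma 4 gives the first claim.

For the second, take $c=\kappa-2\kappa\sqrt{(\ln\kappa)/N}$. Then $\beta=e^{-2\kappa\ln\kappa}$ and $\kappa-c=o(\kappa/\ln\kappa)$, so (4) applies. ∎

## 5 Evaluation

Our evaluation is analytical and addresses two questions:

- Can any deterministic selector improve on the factorial?
- How much can randomization gain?

The table compares the losses established so far.

| $\kappa$ | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| Any fixed window (optimal) | 0.368 | 0.213 | 0.150 | 0.115 |
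| Deterministic CASCADE (bound) | 0.333 | 0.083 | 0.017 | 0.0028 |
| Randomized CASCADE (bound) | 0.269 | 0.047 | 0.0061 | 0.00064 |

### 5.1 Deterministic Selectors

**Theorem 3.** *With calendars and $N=1$, every deterministic selector has loss at least $2/(\kappa+2)!$. This holds even when every calendar has at most two rounds.*

*Proof.* Let $n_h=(\kappa-h+2)!/2$. We build an instance with at most $n_0$ learners, all coverable with one seat per round, on which the selector misses a learner. Since the selector is deterministic, we may build it adaptively.

At stage $h$ we hold a set $T_h$ of $n_h$ unplayed rounds with two properties:

- Each $t\in T_h$ is the only remaining round of $h$ unselected learners, which we call *stuck* at $t$.
- All learners so far can be assigned to distinct rounds of their calendars outside $T_h$.

Start with $T_0=\{1,\dots,n_0\}$ and no learners.

For $h<\kappa$, put $f=\kappa-h$, so that $n_h=(f+2)n_{h+1}$. Call the earliest $n_{h+1}$ rounds of $T_h$ *hubs*. Divide the other rounds into groups of $f+1$, one group per hub. When hub $s$ is reached, introduce a learner with calendar $\{s,t\}$ for each round $t$ in its group.

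If the selector skips a learner stuck at $s$, stop. That learner is missed, and the instance is coverable because each learner of this stage can take its own round $t$.

Otherwise only $f$ seats remain at $s$, so some new learner $\{s,t\}$ is not selected. Put this $t$ into $T_{h+1}$, where it has $h+1$ stuck learners. Offline, assign this learner to $s$ and the other $f$ new learners to their own rounds. Once all hubs have been played, both properties hold for $T_{h+1}$.

Finally, $T_\kappa$ consists of one round $t$ with $\kappa$ stuck learners. Add a learner with calendar $\{t\}$. The instance remains coverable, but the selector must miss someone. The number of learners is $\sum_{h<\kappa}(n_h-n_{h+1})+1=n_0$. ∎

**Corollary.** *Let $N=1$. A deterministic calendar-based selector can cover everyone in every coverable instance of at most $n$ learners if and only if $n<(\kappa+2)!/2$.*

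Indeed, below this threshold Theorem 1 allows fewer than one missed learner, and the construction above shows necessity. The budget factor needed for full coverage is thus $(1+o(1))\ln n/\ln\ln n$.

### 5.2 Randomized Selectors

**Theorem 4.** *With calendars, for every $N$, every randomized selector has loss at least $0.2058$ when $\kappa=1$. As $\kappa\to\infty$, its loss is at least $\rho(\kappa)e^{-o(\kappa)}$, uniformly in $N$.*

**Overview of analysis.** We place learners at the leaves of a tree. The clairvoyant schedule concentrates each node's seats on one random child, whereas an online selector can only spread them evenly in expectation. The calendars are identical up to symmetry, so they do not identify that child.

**Lemma 5.** *Fix rationals $1=h_0>h_1>\dots>h_J>0$ and an integer $r\ge1$. Let $X_1,\dots,X_J$ be independent Poisson variables with means $\mu_j=(h_{j-1}-h_j)/h_j$, and put*
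$$\Sigma=\sum_{j=1}^Jh_j\min\{1+X_j,r\}\,\mathbf 1\{X_1,\dots,X_{j-1}\ge r\}.$$
*Every selector has loss at least $\mathbb E(\Sigma-\kappa)^+$.*

*Proof.* **Rounds.** Choose an integer $m$ such that every $m\mu_j$ is an integer. Block $j$ consists of $m\mu_j$ *steps*, each of length $h_j/m$. After the $J$ blocks comes a final step of length $h_J$. The total length is 1. Let $K$ be the number of non-final steps, and let $D$ be a common denominator of the lengths.

Take a complete $m$-ary tree with one level per step, so that it has $m^K$ leaves. Write $|v|$ for the number of leaves under node $v$. If $v$ belongs to a step of length $\lambda$, it owns $D\lambda|v|$ rounds. Rounds are ordered by step.

Each internal node marks a uniformly random child, independently. A leaf is *hit* at a step if its path passes through the child marked at that step.

**Learners.** A *batch* of block $j$ at a leaf consists of $DNh_j$ new learners. They are available in all rounds on that leaf's path, from the current step onward.

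A leaf is *active* in block $j$ if it was hit at least $r$ times in every earlier block. An active leaf receives a batch at the start of the block. It receives another at the start of the step following each of its first $r-1$ hits in the block.

**The clairvoyant schedule covers everyone.** All leaves under a node share their earlier hits, so they are all active or all inactive.

If they are active in block $j$, give all the node's seats to the leaves under its marked child. Each such leaf gets $DNh_j$ seats, enough for one batch. An active leaf therefore has at most one pending batch, and none after its $r$-th hit.

A leaf with fewer than $r$ hits in block $j$ is left with one batch of $DNh_j$ learners. The remaining steps have total length $h_j$, and in them the seats are shared equally among leaves. This covers that batch.

So OPT is the number of learners, and it is at most the number of seats, $DNm^K$.

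**The online selector.** Let $DN\,\Sigma(\omega)$ be the number of learners at leaf $\omega$. Call $\omega$ *heavy* if $\Sigma(\omega)>\kappa$.

Fix a step of length $\lambda$, and condition on the selector's coins and on the marks of earlier steps. This determines all selections in the step. All leaves under a node $v$ of this step have the same conditional probability $\pi_v$ of being heavy. Only their learners are available in the rounds of $v$.

The expected number of seats given to heavy leaves in this step is therefore at most
$$\kappa DN\lambda\,\mathbb E\sum_v|v|\pi_v=\kappa DN\lambda\,\mathbb E[\#\text{heavy leaves}].$$
Summing over the steps, the expected number of uncovered learners is at least
$$DN\sum_\omega\mathbb E(\Sigma(\omega)-\kappa)^+=DNm^K\,\mathbb E(\Sigma_m-\kappa)^+.$$
Here $\Sigma_m$ is defined like $\Sigma$, but with $X_j\sim\mathrm{Bin}(m\mu_j,1/m)$. Divide by $DNm^K$ and let $m\to\infty$. The variables are uniformly bounded, so the expectations converge. ∎

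*Proof of Theorem 4.* For $\kappa=1$, take $J=1$ and $h_1=1/(1+s)$ with rational $0<s<1$, and let $r\to\infty$. With $X$ Poisson of mean $s$, the bound becomes
$$\frac{\mathbb E(X-s)^+}{1+s}=\frac{\mathbb E(s-X)^+}{1+s}=\frac{se^{-s}}{1+s}.$$
This exceeds $0.2058$ for $s$ near $(\sqrt5-1)/2$.

For large $\kappa$, take
$$\sigma=\frac1{\lceil\ln\kappa\rceil},\qquad J=r=\Big\lceil\sqrt{\tfrac{\kappa+1}{1-\sigma}}\Big\rceil,\qquad h_{j-1}-h_j=\frac{\sigma}{r-j+1}.$$
Then $h_r=1-\sigma\sum_{i\le r}1/i\to1/2$. For large $\kappa$ we thus have $h_r\ge1/3$ and $\sum_j\mu_j\le2$. Also $\sum_jh_j=r(1-\sigma)$.

If every $X_j\ge r$, then $\Sigma=r^2(1-\sigma)\ge\kappa+1$. Since $\mu_j\ge\sigma/(r-j+1)$, the loss is at least
$$\prod_{j=1}^r\frac{e^{-\mu_j}\mu_j^r}{r!}\ge\frac{e^{-2}\sigma^{r^2}}{(r!)^{2r}}.$$
Put $k=r^2$, so that $k=\kappa\big(1+1/\ln\kappa+O(1/\ln^2\kappa)\big)$. By Stirling's formula, the logarithm of this bound is
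$$-k\big(\ln k+\ln(1/\sigma)-2\big)-O(r\ln r)=-\kappa(\ln\kappa+\ln\ln\kappa-1+o(1)).$$
Comparing with (4) completes the proof. ∎

## 6 Discussion

**Forecast errors.** Suppose that at most $\eta$ learners report wrong calendars, and run any of our calendar-based selectors on the reports. The reported optimum is at least $\mathrm{OPT}-\eta$, and at most $\eta$ selected learners fail to appear. A selector of loss $\delta$ thus covers at least $(1-\delta)\mathrm{OPT}-2\eta$ learners in expectation. Our guarantee improves with $\kappa$ only until $\delta$ reaches the fraction of wrong calendars.

**Scope.** Our bounds concern worst-case coverage. They say nothing about model accuracy, and they do not contradict the benefit of short forecasts on real traces. Calendars also disclose more than REFL's single probability does.

**Remaining gaps.** At $\kappa=1$, the optimal randomized loss lies between $0.2058$ and $0.2690$. For bounded $N$, we determine the optimal randomized loss only as $\exp(-(1+o(1))\kappa\ln\kappa)$. The exact optimality of $2/(\kappa+2)!$ is proved only for $N=1$.

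## 7 Integration with FL Frameworks

CASCADE changes only the selection step. A learner sends its calendar once, and the server maintains the ledgers by bipartite matching computations. The continuous version adds at most one breakpoint in height per check-in and per sub-round.

Unused seats can be filled by any other rule, such as Oort's [7]. If the ledgers ignore these extra selections, all coverage guarantees remain valid.

## 8 Related Work

**Availability-aware selection.** REFL [1] motivates our question and our objective. Ribero et al. [8] adapt sampling to long-run availability. Behfar and Mortier [9] use inverse-availability sampling to balance participation. These works do not bound coverage against a clairvoyant schedule on arbitrary calendars.

**Deferred matching.** The closest work is Riedel's [2]. He introduced the calendar model as a scheduling problem and proved the case $\kappa=N=1$ of our deterministic bounds. Berenbrink et al. [10] study a related model of requests with two alternative resources and a deadline.

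Keeping a revisable matching comes from this line of work, and the tight sets in a ledger are those of the Dulmage–Mendelsohn decomposition [11]. What we add is seat sharing, the analysis of Ranking under reservations, the continuum of ledgers, and the lower bounds in §5.

**Online matching.** Ranking and the triangular instance are due to Karp et al. [3], and our pricing argument follows [4, 5]. Kao and Tate [12] showed that receiving the input in small blocks does not help asymptotically, which is the spirit of Proposition 1. If a round must be fixed at check-in, no ratio above $1-1/e$ is possible at $\kappa=1$, even for intervals [13]. Aamand et al. [14] analyze a least-predicted-degree rule, a close relative of least-available-first, on random graphs.

**Extra capacity.** For unit jobs whose calendars are intervals, an $e$-competitive algorithm for the number of machines is known [15]. For arbitrary calendars with immediate assignment, the tight factor is logarithmic [16]. Our corollary gives the exact threshold for deterministic selectors with arbitrary calendars, deferred assignment and $N=1$.

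## 9 Conclusion

In the worst case, availability forecasts over a fixed window do not help a server reach more learners. Exact calendars reported at check-in reduce the loss from about $1/(2\kappa)$ to $2/(\kappa+2)!$, the deterministic optimum for $N=1$. When $N/\ln^3\kappa\to\infty$, the optimal randomized loss equals the Dickman function up to a factor $e^{o(\kappa)}$.

## References

[1] A. M. Abdelmoniem, A. N. Sahu, M. Canini, S. A. Fahmy. REFL: Resource-Efficient Federated Learning. EuroSys, 2023. arXiv:2111.01108.

[2] M. Riedel. Online request server matching. Theoretical Computer Science 268, 2001.

[3] R. Karp, U. Vazirani, V. Vazirani. An optimal algorithm for on-line bipartite matching. STOC, 1990.

[4] N. Devanur, K. Jain, R. Kleinberg. Randomized primal-dual analysis of RANKING for online bipartite matching. SODA, 2013.

[5] A. Eden, M. Feldman, A. Fiat, K. Segal. An economics-based analysis of RANKING for online bipartite matching. SOSA, 2021.

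[6] A. Hildebrand, G. Tenenbaum. Integers without large prime factors. Journal de Théorie des Nombres de Bordeaux 5, 1993.

[7] F. Lai, X. Zhu, H. Madhyastha, M. Chowdhury. Oort: Efficient federated learning via guided participant selection. OSDI, 2021.

[8] M. Ribero, H. Vikalo, G. de Veciana. Federated learning under intermittent client availability and time-varying communication constraints. IEEE JSTSP, 2023.

[9] S. Behfar, R. Mortier. Cumulative utility parity for fair federated learning under intermittent client participation. arXiv:2602.13651, 2026.

[10] P. Berenbrink, M. Riedel, C. Scheideler. Simple competitive request scheduling strategies. SPAA, 1999.

[11] A. Dulmage, N. Mendelsohn. Coverings of bipartite graphs. Canadian Journal of Mathematics 10, 1958.

[12] M.-Y. Kao, S. Tate. Online matching with blocked input. Information Processing Letters 38, 1991.

[13] Y. Feng, Z. G. Tang, K. Wang, X. Wu. Online matching in convex bipartite graphs. arXiv:2609.05057, 2026.

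[14] A. Aamand, J. Chen, P. Indyk. (Optimal) online bipartite matching with degree information. NeurIPS, 2022.

[15] N. Devanur, K. Makarychev, D. Panigrahi, G. Yaroslavtsev. Online algorithms for machine minimization. arXiv:1403.0486, 2014.

[16] Y. Azar, J. Naor, R. Rom. The competitiveness of on-line assignments. Journal of Algorithms 18, 1995.
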